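# Discrete Budget Aggregation: Approximate Truthfulness and Local Dictatorship

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ voters with $\ell_1$ disutilities propose fractional divisions of a budget $b$ among $m$ alternatives, and a deterministic mechanism must return an integral division. For $m\ge 3$, every truthful and onto mechanism is known to be dictatorial, whereas rounding the ballots gives an anonymous mechanism in which a misreport gains at most $m$. We ask what lies between these extremes. We show that every onto mechanism in which a misreport gains at most $\varepsilon$ has a *local dictator*: a voter who, up to an error of $O(n\varepsilon+1)$, controls all changes of at most one unit per alternative. The error does not depend on $m$ or $b$, and the order $n\varepsilon$ cannot be improved in general. Consequently, anonymous and onto mechanisms for $n\ge2$ voters require $\varepsilon+1=\Omega(\min\{m,b\}/n+1)$. This bound is tight when $n$ is fixed and when $b=O(m)$. For committee elections with additive utilities, our argument shows that every onto deterministic rule with gain at most $\varepsilon$ always gives some fixed voter her optimal utility up to $O(n\varepsilon+1)$.

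## 1 Introduction

You chair a panel of five that must distribute a thousand scholarships among several hundred research groups. Each panelist has worked out an ideal division, perhaps from a formula that entitles one group to 2.4 scholarships and another to 0.7. Scholarships cannot be split. You accept that a panelist may occasionally profit from misreporting, as long as only a few scholarships are at stake. Can you keep the stakes this low, however large the program becomes, while treating the panelists equally?

This is an instance of *discrete budget aggregation*, introduced by Schmidt-Kraepelin, Suksompong, and Utke [2025]. For integral ballots, they constructed a large class of truthful mechanisms. For fractional ballots, they proved that truthful and onto mechanisms are dictatorial.¹ They also proposed a remedy: round each ballot and then run a truthful integral mechanism. A misreport then reduces a voter's disutility by at most the number of alternatives $m$.

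This guarantee is good when the budget is much larger than $m$, but says little when a typical alternative receives only a few units. Moreover, the impossibility result does not explain why the gain should grow with $m$. Its proof rests on allocations that differ by a single unit, so it leaves room for an anonymous mechanism in which every misreport is worth at most a constant. In this paper, we show that no such onto mechanism exists, and we quantify how power concentrates as the incentive to misreport shrinks.

¹ Their statement includes $m=2$ with $b\ge2$. In that case preferences are single-peaked, and for odd $n\ge3$ the median of the rounded ballots is truthful, onto, and non-dictatorial. We therefore quote the result for $m\ge3$. Our proofs do not use it.

### 1.1 Our Contributions

All of our mechanisms are deterministic, accept fractional ballots, and return integral allocations. A mechanism is *$\varepsilon$-truthful* if no misreport gains more than $\varepsilon$.

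**Local Dictatorship.** Call two allocations *neighbors* if they differ by at most one unit on every alternative. We prove that every onto and $\varepsilon$-truthful mechanism has a voter with two privileges, each up to an error of $O(n\varepsilon+1)$. No neighbor of the outcome is ever better for her, and when all other voters propose the same allocation, she can impose any of its neighbors (Theorem 1). For $n\ge2$, $\varepsilon\ge2$, and $n\varepsilon\le\min\{m,b\}$, the order of the error is optimal. The restriction to neighbors cannot be dropped (Theorem 2).

**Committee Elections.** Any two committees of the same size are neighbors. For committee elections with additive utilities, we therefore obtain an approximate Gibbard–Satterthwaite theorem without any locality restriction (Theorem 3).

**Anonymous Mechanisms.** For $n\ge2$, anonymous and onto mechanisms need $\varepsilon+1=\Omega(\min\{m,b\}/n+1)$ (Theorem 4). Thus, for fixed $n$ and $b\ge m$, rounding the ballots is asymptotically optimal up to a constant factor. We also give an anonymous and onto mechanism with $\varepsilon=2\lceil b/n\rceil$ (Theorem 5), which matches the lower bound for all $n\ge2$ when $b=O(m)$.

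The constants in our impossibility results are large, and we do not optimize them.

### 1.2 Related Work

Truthful aggregation of a divisible budget under $\ell_1$ disutilities was studied by Goel et al. [2019] and by Freeman et al. [2021], who introduced moving-phantom mechanisms. Cembrano et al. [2026] recently examined social welfare in that model. The work closest to ours is that of Schmidt-Kraepelin et al. [2025], whose dictatorship theorem builds on the linked domains of Aswal et al. [2003]. Barberà et al. [2005] studied exactly truthful selection of sets under constraints. We are not aware of an earlier lower bound in our setting that grows with $m$ or $b$.

Approximate truthfulness has often served to escape impossibility results. Schummer [2004] showed that, in two-agent exchange economies, arbitrarily small gains already allow much more flexible efficient rules. Birrell and Pass [2011] obtained positive results for randomized voting rules. Aziz et al. [2026] proved that the Nash product rule has a multiplicative incentive ratio of 2 in approval-based budget division. Quantitative Gibbard–Satterthwaite theorems such as that of Mossel and Rácz [2015] bound how *often* a rule is manipulable, whereas we bound *by how much*.

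Our proof adapts classical tools: monotonicity [Muller and Satterthwaite, 1977], option sets [Barberà and Peleg, 1990], and the shrinking of decisive groups by means of a Condorcet cycle [Arrow, 1963]. The new difficulty is to keep errors from accumulating over the many allocations.

## 2 Model and Preliminaries

We follow the model of Schmidt-Kraepelin et al. [2025]. Let $N=[n]$ be the set of voters, $[m]$ with $m\ge2$ the set of alternatives, and $b\in\mathbb N$ the budget. We write $\|\cdot\|$ for the $\ell_1$-norm, $\mathbf 1_U$ for the indicator vector of a set $U$, and $v(U)=\sum_{j\in U}v_j$.

A *ballot* is a vector $p\in[0,b]^m$ with $\|p\|=b$, and an *allocation* is an integral ballot. A voter with true ballot $p$ has *disutility* $\|p-a\|$ for allocation $a$. For fixed $n,m,b$, a *mechanism* $\mathcal A$ maps each profile $P=(p_1,\dots,p_n)$ of ballots to an allocation. It is *onto* if every allocation is returned for some profile, and *anonymous* if permuting the voters never changes its output.

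For $T\subseteq N$, we denote by $(p,q)_T$ the profile in which the voters in $T$ report $p$ and all others report $q$. We abbreviate $(p,q)_{\{i\}}$ to $(p,q)_i$.

**Approximate Truthfulness.** A mechanism is *$\varepsilon$-truthful* if
$$\|p_i-\mathcal A(P)\|\le\|p_i-\mathcal A(P^\star)\|+\varepsilon$$
whenever $P^\star$ differs from $P$ only in the ballot of voter $i$.

**Neighbors.** Allocations $x$ and $y$ are *neighbors* if $|x_j-y_j|\le1$ for all $j$. Equivalently, $x=c+\mathbf 1_X$ and $y=c+\mathbf 1_Y$, where $c\ge0$ is integral and $X,Y$ are disjoint sets of equal size. We call $|X|=\|x-y\|/2$ the *size* of the pair. It can be as large as $\min\{\lfloor m/2\rfloor,b\}$.

**Local Dictators.** Voter $i$ is an *$\alpha$-local dictator* if the following hold.

- **(D1)** For every profile $P$ and every neighbor $x$ of $\mathcal A(P)$, we have $\|p_i-\mathcal A(P)\|\le\|p_i-x\|+\alpha$.
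- **(D2)** For all neighbors $x$ and $y$, we have $\|x-\mathcal A((x,y)_i)\|\le\alpha$.

Condition (D1) says that the outcome is always rounded in favor of voter $i$. Condition (D2) says that she overrules a unanimous opposition, even on profiles with no fractional ballot.

## 3 Approximate Truthfulness: Dictatorship

### 3.1 Existence of a Local Dictator

**Theorem 1.** *There is an absolute constant $\kappa$ such that, for all $n,m,b$ and $\varepsilon\ge0$, every onto and $\varepsilon$-truthful mechanism has a $\kappa(n\varepsilon+1)$-local dictator.*

We outline the argument here and give the full proof in Appendix A.

We work inside *cells*, which are sets of allocations obtained by choosing which $k$ of $2k$ alternatives receive an extra unit. We first show that if the voters form at most three groups with ballots near the center of a cell, the outcome nearly lies in the cell. The mechanism then behaves like a committee rule with additive utilities.

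The key step concerns this rule. If a group ever prevents a sizable exchange that all other voters want, then it can enforce the resulting committee against *any* common report of the others. This yields a rough dictator in each large cell, and we show that the same voter has this role in all large cells. Finally, we reduce the error to $O(n\varepsilon+1)$ by applying the rough statement to the cell spanned by the remaining error.

### 3.2 Tightness

The next result shows that the error must grow with $n\varepsilon$, and that no voter needs to control changes of many units per alternative.

**Theorem 2.** *Let $n\ge2$, $\varepsilon\ge2$, and $n\varepsilon\le\min\{m,b\}$. There is an onto and $\varepsilon$-truthful mechanism in which every voter violates both (D1) and (D2) for all $\alpha<n\varepsilon/12$. Moreover, every voter has the maximum possible disutility $2b$ on some profile.*

*Proof.* Let $s=(n-1)\lfloor\varepsilon/2\rfloor$, so that $n\varepsilon/8\le s\le\min\{m,b\}/2$. Distribute the alternatives in $X=[s]$ equally among voters $2,\dots,n$. If $j$ is assigned to voter $i$, its amount is capped at $\lfloor p_{i,j}\rfloor$.

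A *unit* is a pair $(j,\ell)\in[m]\times[b]$, and its *weight* for a ballot $p$ is $\min\{1,\max\{0,p_j-\ell+1\}\}$. The disutility $\|p-a\|$ equals $2b$ minus twice the total weight of the units with $\ell\le a_j$.

The mechanism sorts the units by decreasing weight for voter 1, breaking ties by smaller $\ell$ and then by smaller $j$. It selects the first $b$ units that respect the caps. There are enough such units because alternative $m$ has no cap. An allocation reported by all voters is returned, so the mechanism is onto.

Voter 1 obtains her best allocation subject to caps that she cannot influence. For a voter $i\ge2$, move her caps from their misreported values to their truthful values in steps of one. Each step exchanges at most one unit. Raising a cap can only bring in a unit of weight 1 for her, which does no harm. Lowering the cap on $j$ from $\ell$ to $\ell-1$ can only remove $(j,\ell)$, which has weight 0 for her unless $\ell=\lfloor p_{i,j}\rfloor+1$. Hence she gains at most $2\lfloor\varepsilon/2\rfloor\le\varepsilon$ by misreporting.

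Let $Y=\{s+1,\dots,2s\}$, $c=(0,\dots,0,b-s)$, $x=c+\mathbf 1_X$, and $y=c+\mathbf 1_Y$. For $i\ge2$, the outcome of $(x,y)_i$ is $y$, so both conditions fail for $\alpha<2s$. The outcome of $(x,y)_1$ gives nothing to $X$, so (D2) fails for voter 1 when $\alpha<2s$. If she reports $(2x+y)/3$ instead, the outcome is $y$, although $x$ is better for this ballot by $2s/3\ge n\varepsilon/12$. Thus (D1) fails as well.

Finally, if any one voter reports $(b,0,\dots,0)$ and the others report $(0,\dots,0,b)$, then alternative 1 receives nothing. ∎

### 3.3 Committee Elections

A *committee rule* maps each profile of valuations $v_1,\dots,v_n\in[0,1]^m$ to a set $W\subseteq[m]$ of size $b$, for which voter $i$ has utility $v_i(W)$. In this setting, local control is global control.

**Theorem 3.** *Suppose that a committee rule is onto and that no voter can increase her utility by more than $\varepsilon$ by misreporting. Then there is a voter $i$ such that, on every profile, the selected committee $W$ satisfies*
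$$v_i(W)\ge\max_{|U|=b}v_i(U)-O(n\varepsilon+1),$$
*where the hidden constant is absolute.*

The proof is in Appendix A.5. In particular, for a fixed number of voters, if misreports are worth $o(b)$, then one voter always receives her optimal utility up to $o(b)$.

## 4 Approximate Truthfulness: Anonymity

Let $\varepsilon^\star(n,m,b)$ be the infimum of all $\varepsilon$ for which an anonymous, onto, and $\varepsilon$-truthful mechanism exists. Rounding the ballots and applying the FloorUtil mechanism of Schmidt-Kraepelin et al. [2025] shows that $\varepsilon^\star\le m$ (see their Section 5.2). Theorem 1 gives a lower bound.

**Theorem 4.** *For $n\ge2$, we have*
$$\varepsilon^\star(n,m,b)\ge\frac1n\left(\frac{\min\{m,b\}}{5\kappa}-1\right).$$

*Proof.* Consider an anonymous, onto, and $\varepsilon$-truthful mechanism, and let $i$ be an $\alpha$-local dictator with $\alpha=\kappa(n\varepsilon+1)$. By anonymity, every voter satisfies (D1).

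Take neighbors $x=c+\mathbf 1_X$ and $y=c+\mathbf 1_Y$ of size $k=\min\{\lfloor m/2\rfloor,b\}\ge\min\{m,b\}/3$, and let $a=\mathcal A((x,y)_i)$. By (D2), $a$ agrees with $x$ on at least $k-\alpha$ alternatives in each of $X$ and $Y$. Pair up such alternatives and move one unit from $X$ to $Y$ in each pair. The result is a neighbor of $a$ that is closer to $y$ by at least $2(k-\alpha)$.

Applying (D1) to a voter other than $i$ gives $2(k-\alpha)\le\alpha$. Hence $\alpha\ge2k/3\ge\min\{m,b\}/5$. ∎

The division by $n$ is necessary, as the following mechanism shows.

**SortedPicks.** Sort the ballots lexicographically. The first $b\bmod n$ ballots receive $\lceil b/n\rceil$ consecutive turns each, and the others receive $\lfloor b/n\rfloor$. Start from $a=0$ and process the turns in order. In a turn of ballot $p$, add one unit to the alternative that maximizes $p_j-a_j$, breaking ties by smaller index.

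**Theorem 5.** *SortedPicks is anonymous, onto, and $2\lceil b/n\rceil$-truthful.*

*Proof.* The outcome depends only on the sorted ballots, and an allocation reported by all voters is returned. This gives the first two properties.

Let $\pi_p(a)$ be the result of one turn of $p$ starting from $a$. Clearly $\pi_p(a)\ge a$ coordinatewise. Moreover, $a\le a'$ implies $\pi_p(a)\le\pi_p(a')$. Indeed, if $j$ is chosen at $a$, then either $a_j<a'_j$, or $a_j=a'_j$ and $j$ is also chosen at $a'$. It follows that deleting turns can only decrease the final vector.

Now consider two profiles that differ in one ballot, and let $\rho=b\bmod n$. In both profiles, the other $n-1$ ballots appear in the same order, each has at least $\lfloor b/n\rfloor$ turns, and the first $\max\{\rho-1,0\}$ of them have an extra turn. The two sequences of turns therefore have a common subsequence of length $b-\lceil b/n\rceil$. Both outcomes dominate the vector produced by this subsequence, so their distance is at most $2\lceil b/n\rceil$. ∎

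**Corollary 1.** *For each fixed $n\ge2$, we have $\varepsilon^\star+1=\Theta(\min\{m,b\})$. If $b=O(m)$, then $\varepsilon^\star+1=\Theta(b/n+1)$ uniformly over all $n\ge2$.*

## 5 Conclusion and Future Work

We have shown that the dictatorship theorem for fractional ballots is stable in a local sense. In an onto mechanism, allowing gains of $\varepsilon$ weakens the dictator's control over neighboring allocations by only $O(n\varepsilon+1)$. For a fixed electorate of at least two voters, anonymity therefore forces gains of order $\min\{m,b\}$.

Two questions remain open. First, when $n$ grows and $b$ is much larger than $m$, our bounds on $\varepsilon^\star+1$ have orders $m/n+1$ and $\min\{m,b/n+1\}$, and they do not match. Second, our proof uses ballots with fine fractional parts. Integral ballots admit exact truthfulness, so it would be interesting to know whether half-integral ballots already force gains that grow with $m$ and $b$.

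## References

- K. J. Arrow. *Social Choice and Individual Values*. Wiley, 2nd edition, 1963.
- N. Aswal, S. Chatterji, and A. Sen. Dictatorial domains. *Economic Theory*, 2003.
- H. Aziz, P. Lederer, and J. Vollen. Approximate strategyproofness in approval-based budget division. arXiv:2605.11736, 2026.
- S. Barberà, J. Massó, and A. Neme. Voting by committees under constraints. *Journal of Economic Theory*, 2005.
- S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 1990.
- E. Birrell and R. Pass. Approximately strategy-proof voting. In *IJCAI*, 2011.
- J. Cembrano, R. Freeman, U. Schmidt-Kraepelin, and M. Utke. Social welfare in budget aggregation. arXiv:2602.23027, 2026.
- R. Freeman, D. M. Pennock, D. Peters, and J. Wortman Vaughan. Truthful aggregation of budget proposals. *Journal of Economic Theory*, 2021.
- A. Goel, A. K. Krishnaswamy, S. Sakshuwong, and T. Aitamurto. Knapsack voting for participatory budgeting. *ACM Transactions on Economics and Computation*, 2019.
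- E. Mossel and M. Z. Rácz. A quantitative Gibbard–Satterthwaite theorem without neutrality. *Combinatorica*, 2015.
- E. Muller and M. A. Satterthwaite. The equivalence of strong positive association and strategy-proofness. *Journal of Economic Theory*, 1977.
- U. Schmidt-Kraepelin, W. Suksompong, and M. Utke. Discrete budget aggregation: Truthfulness and proportionality. In *IJCAI*, 2025. arXiv:2505.05708.
- J. Schummer. Almost-dominant strategy implementation: Exchange economies. *Games and Economic Behavior*, 2004.

## A Missing Proofs from Section 3

Fix an onto and $\varepsilon$-truthful mechanism $\mathcal A$, and let $\delta=n\varepsilon+1$. We write $x\approx y$ if $\|x-y\|=O(\delta)$, and $U\approx W$ for sets if $|U\triangle W|=O(\delta)$.

All hidden constants are absolute. When $\approx$ occurs in the hypothesis of a lemma, the constant in the conclusion depends on the one in the hypothesis. We only chain a bounded number of such applications.

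Let $K=\lceil C_0\delta\rceil$ for a sufficiently large absolute constant $C_0$. The hidden constants in Lemmas 1–7 do not depend on $C_0$.

**Lemma 1.**

*(a) If all voters in $T$ report $p$ in $P$, and $P'$ differs from $P$ only on $T$, then $\|p-\mathcal A(P)\|\le\|p-\mathcal A(P')\|+\delta$.*

*(b) If all voters report $p$ in $P$, then $\|p-\mathcal A(P)\|\le\|p-a\|+\delta$ for every allocation $a$.*

*Proof.* For (a), change the ballots in $T$ one at a time. Each change is a misreport by a voter with true ballot $p$, so it reduces the distance to $p$ by at most $\varepsilon$. For (b), take $T=N$ and a profile $P'$ with outcome $a$. ∎

### A.1 Outcomes Stay Close to Cells

A *cell of size $k$* is a set
$$Q=\{c+\mathbf 1_U : U\subseteq H,\ |U|=k\},$$
where $H\subseteq[m]$ has $2k$ elements and $c\ge0$ is integral with $\|c\|=b-k$. A cell, or a pair of neighbors, is *large* if its size is at least $K$. We extend vectors indexed by $H$ with zeros. A ballot $c+r$ with $r\in[0,1]^H$ is *central* for $Q$ if $|r_j-\frac12|\le\frac1{30}$ for all $j\in H$.

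**Lemma 2.** *Let $Q$ be a large cell. Suppose that $P$ contains at most three distinct ballots, each within distance 2 of a central ballot. Then $\mathcal A(P)\approx z$ for some $z\in Q$.*

*Proof.* For an allocation $a$, let $W(a)=\{j\in H:a_j>c_j\}$ and $\xi(a)=\|a-c-\mathbf 1_{W(a)}\|$. Checking each coordinate shows that, for all $r\in[0,1]^H$,
$$\|c+r-a\|=\|r-\mathbf 1_{W(a)}\|+\xi(a).\tag{1}$$
Let $a=\mathcal A(P)$, $W=W(a)$, and $s=\big||W|-k\big|$. Comparing coordinate sums gives $s\le\xi(a)$, so $a$ is within distance $2\xi(a)$ of $Q$. It suffices to show that $\xi(a)=O(\delta)$. Group the voters by their ballots in $P$.

*Step 1: a rough bound.* The ballot $o=c+\frac12\mathbf 1_H$ satisfies $\|o-a'\|=k+\xi(a')$ for every allocation $a'$. Each ballot in $P$ is within distance $k/15+2$ of $o$. Move the groups to $o$ one at a time. By Lemma 1(a), each move reduces the value of $\xi$ at the outcome by at most $2k/15+4+\delta$. By Lemma 1(b), the final value is at most $\delta$. Hence
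$$s\le\xi(a)\le2k/5+O(\delta)\le k/2.$$

*Step 2: a common ballot that preserves $W$.* Define $r^\star$ by modifying $\mathbf 1_W$ as follows. If $|W|=k-s$, raise $3s$ coordinates in $H\setminus W$ to $1/3$. If $|W|=k+s$, lower $3s$ coordinates in $W$ to $2/3$. This is possible because $3s\le k+s$, and $c+r^\star$ is a ballot.

Move the groups from their ballots in $P$ to $c+r^\star$ one at a time. Consider one move, by a group whose ballot is within distance 2 of the central ballot $c+r$. Let $a'$ and $a''$ be the outcomes before and after the move. Lemma 1(a), applied in both directions, and (1) give
$$
\begin{aligned}
\|r-\mathbf 1_{W(a')}\|+\xi(a')&\le\|r-\mathbf 1_{W(a'')}\|+\xi(a'')+\delta+4,\\
\|r^\star-\mathbf 1_{W(a'')}\|+\xi(a'')&\le\|r^\star-\mathbf 1_{W(a')}\|+\xi(a')+\delta.
\end{aligned}\tag{2}
$$
Let $h(U)=\|r^\star-\mathbf 1_U\|-\|r-\mathbf 1_U\|$. Adding the two inequalities yields $h(W(a''))\le h(W(a'))+O(\delta)$. Since $r^\star_j-r_j$ is at least $2/15$ on $W$ and at most $-2/15$ on $H\setminus W$, we have
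$$\tfrac4{15}|U\triangle W|\le h(U)-h(W)=2\sum_{j\in U\triangle W}|r^\star_j-r_j|\le2|U\triangle W|.$$
Thus $W(a')\approx W$ implies $W(a'')\approx W$. The first line of (2) then gives $\xi(a')\le\xi(a'')+O(\delta)$. After at most three moves, we reach a unanimous profile whose outcome $\hat a$ satisfies $W(\hat a)\approx W$ and $\xi(a)\le\xi(\hat a)+O(\delta)$.

*Step 3: unanimity.* Adding $s$ of the modified coordinates to $W$, or removing $s$ of them from $W$, gives a set $U$ of size $k$ with $\|r^\star-\mathbf 1_U\|=\|r^\star-\mathbf 1_W\|+s/3$. By Lemma 1(b) and (1),
$$\|r^\star-\mathbf 1_{W(\hat a)}\|+\xi(\hat a)\le\|r^\star-\mathbf 1_W\|+s/3+\delta.$$
Therefore $\xi(a)\le s/3+O(\delta)\le\xi(a)/3+O(\delta)$, and so $\xi(a)=O(\delta)$. ∎

### A.2 Dictatorship Within a Cell

Fix a large cell $Q$ with parameters $c,H,k$. In this subsection, a *committee* is a $k$-subset of $H$, and a *valuation* is a vector $v\in[0,1]^H$. We represent $v$ by the central ballot $c+r$ with $r_j=\frac12+(v_j-\bar v)/30$, where $\bar v$ is the mean entry of $v$. For a committee $U$, the disutility of this ballot for $c+\mathbf 1_U$ is $2k-2r(U)$. Up to a term independent of $U$, this equals $-v(U)/15$.

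We only consider profiles $V$ in which the voters form at most three groups, each with a common valuation. By Lemma 2, we can fix a committee $F(V)$ such that the outcome of $\mathcal A$ on the corresponding ballots is $\approx c+\mathbf 1_{F(V)}$. If $V'$ arises from $V$ through a deviation of a group with valuation $v$, Lemma 1(a) gives
$$v(F(V'))\le v(F(V))+O(\delta).\tag{3}$$

We say that $v$ *prefers $B$ to $B'$* if $v_j\ge v_\ell+\frac1{100}$ for all $j\in B$ and $\ell\in B'$. A vector $h\in[-1,1]^H$ *supports* a committee $W$ if $h_j\ge h_\ell+\frac1{800}$ for all $j\in W$ and $\ell\in H\setminus W$. In that case, $h(W)-h(U)\ge|W\setminus U|/800$ for every committee $U$. By Lemma 1(b),
$$F(V)\approx W\quad\text{if all voters report the same valuation and it supports }W.\tag{4}$$

**Lemma 3.** *Let $W$ be a committee with $F(V)\approx W$. Suppose that a group changes its valuation from $v$ to $v'$, where $v'-\lambda v$ supports $W$ for some $\lambda\in[0,1]$. Then the new profile $V'$ satisfies $F(V')\approx W$.*

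*Proof.* Let $h=v'-\lambda v$. Applying (3) in both directions gives
$$h(F(V'))\ge h(F(V))-O(\delta)\ge h(W)-O(\delta).$$
Since $h$ supports $W$, the claim follows. ∎

Given a committee $W$ and sets $X\subseteq W$ and $Y\subseteq H\setminus W$ of equal size, put $R=W\setminus X$ and $Z=H\setminus(W\cup Y)$. We use four valuations that are constant on each of these sets.

| | $R$ | $X$ | $Y$ | $Z$ |
|---|---|---|---|---|
| $u$ | $1$ | $2/3$ | $1/3$ | $0$ |
| $q_0$ | $1$ | $1/2$ | $1/2+1/800$ | $0$ |
| $q_1$ | $51/100$ | $0$ | $1$ | $1/2$ |
| $q_2$ | $1/3$ | $0$ | $1$ | $2/3$ |

Note that $u$ supports $W$ and $q_0$ supports $R\cup Y$. Moreover,
$$\text{if }v\text{ prefers }Y\text{ to }X\text{, then }q_0-v/4\text{ supports }W.\tag{5}$$
Indeed, the entries of $q_0-v/4$ on $X$ exceed those on $Y$ by at least $\frac1{400}-\frac1{800}$. For every other pair in $W\times(H\setminus W)$, the difference is at least $\frac12-\frac1{800}-\frac14$.

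**Lemma 4.** *If all voters prefer $B$ to $B'$ in $V$ and $W=F(V)$, then $\min\{|B\setminus W|,|B'\cap W|\}=O(\delta)$.*

*Proof.* Choose $X\subseteq B'\cap W$ and $Y\subseteq B\setminus W$ whose common size is this minimum. Move the groups to $q_0$ one at a time. The final committee is $\approx W$ by (5) and Lemma 3, and it is $\approx R\cup Y$ by (4). Hence $|X|=O(\delta)$. ∎

Let $t=\lceil k/10\rceil$. The next lemma is the key step.

**Lemma 5.** *Let $T$ be one of the groups in $V$, possibly empty, and let $W=F(V)$. Suppose that all voters outside $T$ prefer $Y$ to $X$, where $X\subseteq W$ and $Y\subseteq H\setminus W$ have size $t$. Then $F((u,v)_T)\approx W$ for every valuation $v$.*

*Proof.* Write $G(v)=F((u,v)_T)$. Move $T$ to $u$ and the other groups to $q_0$. By (5) and Lemma 3, we have $G(q_0)\approx W$.

*Step 1: $G(q_1)\approx W$.* Let $U=G(q_1)$. Both $u$ and $q_1$ prefer $R\cup Y$ to $Z$, and both prefer $R$ to $X\cup Z$. The number $|(R\cup Y)\setminus U|=|U\cap(X\cup Z)|$ is at least as large as each of $|U\cap Z|$ and $|R\setminus U|$. Two applications of Lemma 4 therefore show that $|U\cap Z|=O(\delta)$ and $|R\setminus U|=O(\delta)$.

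Thus, apart from $O(\delta)$ elements, $U$ arises from $W$ by exchanging elements of $X$ for elements of $Y$. Consequently,
$$q_0(U)-q_0(W)\ge|U\cap Y|/800-O(\delta).$$
By (3) and $G(q_0)\approx W$, the left side is at most $O(\delta)$. Hence $|U\cap Y|=O(\delta)$ and $U\approx W$.

*Step 2: $G(q_2)\approx W$.* Now let $U=G(q_2)$ and $s=|U\setminus W|$. Both $u$ and $q_2$ prefer $Y$ to $Z$. We have $|Y\setminus U|=t-|U\cap Y|$ and $|Z\cap U|=s-|U\cap Y|$, so Lemma 4 gives
$$|U\cap Y|\ge\min\{t,s\}-O(\delta)\ge s/10-O(\delta).$$
It follows that
$$q_1(U)-q_1(W)\ge\frac s2+\frac{|U\cap Y|}2-\frac{51s}{100}\ge\frac s{25}-O(\delta).$$
By (3) and Step 1, the left side is at most $O(\delta)$. Hence $s=O(\delta)$.

*Step 3: arbitrary $v$.* Under $q_2$, each element outside $W$ is worth at least $1/3$ more than each element of $W$. By (3) and Step 2,
$$|G(v)\setminus W|/3\le q_2(G(v))-q_2(W)\le O(\delta).\qquad∎$$

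We say that $T$ *can force* $W$ if some valuation $u$ satisfies the conclusion of Lemma 5, with the constant provided by that lemma. We call $T$ *strong* for $Q$ if
$$|U\setminus F((\mathbf 1_U,v)_T)|<t$$
for every committee $U$ and every valuation $v$.

**Lemma 6.** *For every $T\subseteq N$, exactly one of $T$ and $N\setminus T$ is strong for $Q$. Moreover, some singleton is strong for $Q$.*

*Proof.* The two sets cannot both be strong. If they report $\mathbf 1_U$ and $\mathbf 1_{H\setminus U}$, the selected committee misses $k\ge2t$ elements of $U$ and $H\setminus U$ in total.

Lemma 5 implies the following for every $T$:
$$\text{if }W=F((\mathbf 1_U,v)_T)\text{ and }|U\setminus W|\ge t\text{, then }N\setminus T\text{ can force }W.\tag{6}$$
To see this, take $X\subseteq W\setminus U$ and $Y\subseteq U\setminus W$ of size $t$.

Suppose that neither $T$ nor $N\setminus T$ is strong. By (6), each can force some committee. Both can use their forcing valuations at the same time, so every committee forced by one is $\approx$ every committee forced by the other. Hence there is a committee $W_0$ such that every committee that either set can force is $\approx W_0$.

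Let $U=H\setminus W_0$, choose a committee $U'$ with $|U\setminus U'|=2t$, and let $W=F((\mathbf 1_U,\mathbf 1_{U'})_T)$. Since $T$ could report $\mathbf 1_{U'}$, (3) and (4) give $|U\setminus W|\le2t+O(\delta)$. By the triangle inequality, $|U\setminus W|\ge t$ or $|U'\setminus W|\ge t$. By (6), one of the two sets can force $W$, so $W\approx W_0$ and $|U\setminus W|\ge k-O(\delta)$. This is impossible for a large cell, which proves the first claim.

By (4), $N$ is strong, so $\emptyset$ is not. Take an inclusion-minimal strong set, and suppose that it splits into nonempty sets $T_1$ and $T_2$. Let $T_3$ be its complement. None of $T_1,T_2,T_3$ is strong, so the complement of each is strong.

Partition $H$ into sets $B_1,B_2,B_3$ of size at least $2t$ each. Let $T_\ell$ assign the values $1,\frac12,0$ to $B_\ell,B_{\ell+1},B_{\ell+2}$, with indices modulo 3, and let $W$ be the selected committee.

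We claim that $|B_\ell\setminus W|\ge t$ and $|B_{\ell+1}\cap W|\ge t$ for some $\ell$. Otherwise, $|B_{\ell+1}\cap W|\ge t$ always implies $|B_\ell\setminus W|<t$, and thus $|B_\ell\cap W|\ge t$. Some block contains at least $k/3\ge t$ elements of $W$. Going around the cycle from this block yields $k=|H\setminus W|<3t$, a contradiction.

For this $\ell$, all voters outside $T_{\ell+1}$ prefer $B_\ell$ to $B_{\ell+1}$. By Lemma 5, $T_{\ell+1}$ can force $W$. However, its complement is strong, so by reporting $\mathbf 1_{H\setminus W}$ it obtains more than $k-t$ elements outside $W$. This contradiction shows that the minimal strong set is a singleton. ∎

### A.3 Consistency Across Cells

Neighbors $x=c+\mathbf 1_X$ and $y=c+\mathbf 1_Y$ of size $k$ span a cell $Q(x,y)$ with $H=X\cup Y$. In this cell, the valuation $\mathbf 1_X$ is represented by the ballot
$$[x,y]=(31x+29y)/60.$$
No integer lies strictly between $x_j$ and $y_j$. Hence every allocation $a$ satisfies
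$$\|[x,y]-a\|=\frac{31\|x-a\|+29\|y-a\|}{60}\ge\frac{29k+\|x-a\|}{30}.\tag{7}$$
Equality holds for $a\in Q(x,y)$, because then $\|x-a\|+\|y-a\|=2k$. If the pair is large and $T$ is strong for $Q(x,y)$, then
$$\mathcal A\big(([x,y],[y,x])_T\big)\approx z\quad\text{for some }z\in Q(x,y)\text{ with }\|x-z\|<k/5.\tag{8}$$

**Lemma 7.** *There is a voter $i$ such that $\{i\}$ is strong for every large cell.*

*Proof.* Call two large pairs $(x,y)$ and $(x',y')$ *adjacent* if $\|x-x'\|\le2$ and $\|y-y'\|\le2$.

Any two large pairs are joined by a path of adjacent large pairs. Indeed, we can reduce the size of a pair to $K$ by repeatedly moving a unit of $y$ from $Y$ to $X$. Among pairs of size $K$, we can reach any $c$ by moving its units one at a time. We can then reach any $(X,Y)$ by applying transpositions of $[m]$ to both sets while keeping $c$ fixed.

By Lemma 6, it therefore suffices to rule out that, for adjacent pairs, $T$ is strong for $Q=Q(x,y)$ while $N\setminus T$ is strong for $Q'=Q(x',y')$. Suppose that this happens. The sizes $k$ and $k'$ of the pairs differ by at most 2. Let
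$$a=\mathcal A\big(([x,y],[y',x'])_T\big).$$
We have $\|[x,y]-[x',y']\|\le2$ and $\|[y,x]-[y',x']\|\le2$, so Lemma 2 applies to both cells. Thus $a\approx w$ and $a\approx w'$ for some $w\in Q$ and $w'\in Q'$.

By (8), the outcome of $([x,y],[y,x])_T$ is $\approx$ a point of $Q$ at distance more than $9k/5$ from $y$. From this profile, the voters outside $T$ can deviate and obtain $a$. Lemma 1(a) and the equality case of (7) give $\|y-w\|\ge9k/5-O(\delta)$.

The same argument for $T$ in $Q'$ gives $\|x'-w'\|\ge9k'/5-O(\delta)$, and hence $\|x-w\|\ge9k/5-O(\delta)$. Therefore
$$2k=\|x-w\|+\|y-w\|\ge18k/5-O(\delta),$$
which is impossible for a large cell. ∎

### A.4 Proof of Theorem 1

From now on, $C_0$ is fixed, so $K=O(\delta)$. Let $i$ be the voter from Lemma 7, or any voter if there is no large cell. For a large pair $(x,y)$, write $D(x,y)=\mathcal A(([x,y],[y,x])_i)$.

**Lemma 8.** *Let $(x,y)$ be a large pair.*

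*(a) If $\mathcal A(P)\approx y$, then $\|p_i-\mathcal A(P)\|\le\|p_i-D(x,y)\|+O(\delta)$.*

*(b) $D(x,y)\approx x$.*

*Proof.* For (a), let $a=\mathcal A((p_i,[y,x])_i)$. The voters other than $i$ could deviate to their ballots in $P$. By Lemma 1(a),
$$\|[y,x]-a\|\le\|[y,x]-y\|+O(\delta).$$
By (7), this implies $a\approx y\approx\mathcal A(P)$. Voter $i$ can change the outcome from $a$ to $D(x,y)$ by reporting $[x,y]$, so the claim follows from $\varepsilon$-truthfulness.

For (b), take $z\in Q(x,y)$ with $D(x,y)\approx z$, and let $s$ be the size of the pair of neighbors $(x,z)$. If $s<K$, we are done. Otherwise, (8) gives $D(x,z)\approx z'$ for some $z'\in Q(x,z)\subseteq Q(x,y)$ with $\|x-z'\|<s/5$.

Apply (a) to the pair $(x,z)$ and the profile $([x,y],[y,x])_i$. This gives
$$\|[x,y]-z\|\le\|[x,y]-z'\|+O(\delta).$$
By the equality case of (7), we obtain $2s\le s/5+O(\delta)$. Hence $s=O(\delta)$. ∎

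**Condition (D1).** Let $y=\mathcal A(P)$ and let $x$ be a neighbor of $y$. If the pair is large, the two parts of Lemma 8 give $\|p_i-y\|\le\|p_i-x\|+O(\delta)$. Otherwise, the same bound follows from $\|x-y\|<2K$.

**Condition (D2).** Let $x=c+\mathbf 1_X$ and $y=c+\mathbf 1_Y$ be neighbors. Put $L=\lceil C_1\delta\rceil$ for a sufficiently large absolute constant $C_1$, on which the hidden constants below do not depend.

By $\varepsilon$-truthfulness, it suffices to find a ballot $p$ such that the outcome of $(p,y)_i$ is within distance $2L+O(\delta)$ of $x$. If $|X|<L$, then $p=y$ works by Lemma 1(b). Otherwise, choose $X'\subseteq X$ and $Y'\subseteq Y$ of size $L$, and set
$$z=x-\mathbf 1_{X'}+\mathbf 1_{Y'},\qquad p=[z,x],\qquad a=\mathcal A((p,y)_i).$$
Since $\|x-z\|=2L$, it remains to show that $\tau=\|a-z\|/2$ is $O(\delta)$. Define
$$G^+=\{j\in Y\setminus Y':a_j>z_j\},\qquad G^-=\{j\in X\setminus X':a_j<z_j\}.$$
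As $y-z=\mathbf 1_{Y\setminus Y'}-\mathbf 1_{X\setminus X'}$, we have
$$\|y-a\|-\|y-z\|=2\tau-2|G^+|-2|G^-|.$$
The other voters could all report $p$, which gives an outcome $\approx z$ by Lemma 1(b) and (7). Lemma 1(a) therefore implies
$$\tau\le|G^+|+|G^-|+O(\delta).\tag{9}$$

Consider how changing one coordinate of $a$ affects $\|p-a\|$.

- Removing a unit from $j\in G^+$, or adding one to $j\in G^-$, lowers it by 1.
- Adding a unit to $j\in X'$ with $a_j\le z_j$, or removing one from $j\in Y'$ with $a_j\ge z_j$, raises it by at most $1/30$.

Equally many additions and removals on distinct alternatives produce a neighbor of $a$. Pairing $G^+$ with $G^-$ and applying (D1) shows that one of these two sets has size $O(\delta)$.

Suppose first that $|G^-|=O(\delta)$. By (9), at most $\tau-|G^+|\le O(\delta)$ alternatives in $X'$ have $a_j>z_j$. Pairing the remaining alternatives of $X'$ with $G^+$ and applying (D1) gives
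$$\min\{|G^+|,\,L-O(\delta)\}\le O(\delta).$$
For sufficiently large $C_1$, this forces $|G^+|=O(\delta)$.

Suppose instead that $|G^+|=O(\delta)$. Then at most $\tau-|G^-|\le O(\delta)$ alternatives in $Y'$ have $a_j<z_j$. Pairing the remaining alternatives of $Y'$ with $G^-$ gives $|G^-|=O(\delta)$ in the same way.

In both cases, (9) yields $\tau=O(\delta)$. This proves (D2) and completes the proof of Theorem 1. ∎

### A.5 Proof of Theorem 3

Identify committees of size $b$ with allocations in $\{0,1\}^m$. A valuation $p\in[0,1]^m$ with sum $b$ is a ballot, and $\|p-\mathbf 1_W\|=2b-2p(W)$. Hence Lemma 1 holds for such $p$ with $\delta=2n\varepsilon+1$. Here the other reports and the misreports may be arbitrary valuations, and part (b) applies to allocations in $\{0,1\}^m$.

We repeat the proof of (D1), using only cells contained in $\{0,1\}^m$. All ballots constructed in Lemmas 2–8 then lie in $[0,1]^m$, and Lemma 1(b) is only applied to allocations in these cells. Two adjustments are needed.

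First, in Lemma 7, we connect the pairs of size $K$ by applying transpositions of $[m]$ to both $x$ and $y$. This suffices because any two such pairs in $\{0,1\}^m$ differ by a permutation of the alternatives.

Second, in Lemma 8(a) and in the deduction of (D1), voter $i$ may have an arbitrary valuation $v_i$, with disutility $-2v_i(W)$. Those steps use only that she gains $O(\delta)$ by misreporting, and that her disutility differs by $O(\delta)$ between committees $W\approx W'$.

Since any two committees are neighbors, (D1) is the statement of the theorem. ∎
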